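# Peak Estimation of Rational Systems using a Conserved Quantity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the theorem of Miller and Smith that their Sum-of-Squares (SOS) hierarchy converges to the peak value of a state function along the trajectories of a rational system. We write down a nonnegative $C^1$ function that is conserved by the dynamics and vanishes exactly on the reachable set. A constant plus a large multiple of this function is a nearly optimal auxiliary function. Absence of a relaxation gap, strong duality, and convergence of the hierarchy all follow from this one construction. The proof needs no superposition principle, no separation theorem, and no smoothing of a value function.

## I. Introduction

Peak estimation asks how large a function $p$ of the state can become along the trajectories of a dynamical system. We consider

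$$\dot x=f(t,x)=f_0(t,x)+\sum_{\ell=1}^L\frac{N_\ell(t,x)}{D_\ell(t,x)},\tag{1}$$

where $f_0,N_\ell$ are vectors of polynomials and the $D_\ell$ are scalar polynomials.

Fix a horizon $T>0$, a state set $X\subseteq\mathbb R^n$, and a nonempty initial set $X_0\subseteq X$. A *trajectory* is an absolutely continuous curve $x:[0,t^*]\to X$, with $0\le t^*\le T$ and $x(0)\in X_0$, that satisfies (1) almost everywhere. The *reachable set* $\mathcal R$ consists of the endpoints $(t^*,x(t^*))$ of all trajectories.

**Problem 1.** Find the peak value

$$P^*=\sup\{p(x):(t,x)\in\mathcal R\}.$$

Miller and Smith [1] bound $P^*$ by two Linear Programs (LPs) in measures, an LP in functions, and a sequence of SOS programs. The respective values are $p^*$, $p_r^*$, $d_r^*$ and $d_{r,k}^*$. Their main result, for compact sets and positive denominators, is

$$P^*=p^*=p_r^*=d_r^*=\lim_{k\to\infty}d_{r,k}^*\tag{2}$$

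(Theorem 17 of [1], with Theorem 5, Corollary 11 and Theorem 15 there). They prove the four equalities separately. The first rests on the theory of nonsmooth continuity equations [2] and on the relaxation theorem of Lewis and Vinter [3]. The second uses the sum-of-rational method of [4]. The last two use mass bounds, an infinite-dimensional strong duality theorem [5], and a general convergence theorem for moment problems [6]. Recent work on unbounded domains also passes through superposition principles [7], [8].

The shortest earlier route that we know avoids measures. Fantuzzi and Goluskin [9, Appendix D] obtain nearly optimal auxiliary functions for sufficiently regular systems by mollification. For polynomial systems they then deduce SOS convergence, by an approximation step that we reuse in Section IV. Li et al. [10] treat finite-time barrier certificates in a similar way. They take the maximum of the cost along the future of a solution, show that this value function is Lipschitz, derive a differential inequality almost everywhere, and apply a smoothing theorem.

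We replace that value function by a function $h$ that does not involve the cost. It contains no maximum, so it is $C^1$ from the outset and satisfies the differential constraint with equality. The formula for $h$ comes from reachability analysis. Kurzhanski and Varaiya [11] describe state-constrained reachable sets of control systems by an initial penalty plus an integrated state penalty; see also [12] for level-set descriptions in SOS programming. Sehnalová [8] uses integrals along the flow as test functions, to localize measures within a proof of superposition. Our observation is that, in the absence of controls, such a penalty is already a nearly optimal auxiliary function after scaling and shifting.

The contributions of this work are:

- An explicit auxiliary function that closes all the gaps between the LPs in (2) at once.
- A proof of (2) whose only imported results are smooth dependence of solutions on initial data, Weierstrass approximation, and Putinar's Positivstellensatz.
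- A direct proof of the one equality, $p^*=P^*$, that [1] also asserts when denominators may vanish.

Section II fixes notation. Section III constructs $h$ and proves that the LPs are exact. Section IV proves convergence of the SOS programs. Section V gives an example, and Section VI concludes. The Appendix treats vanishing denominators and is not used in the proof of (2).

## II. Preliminaries

### A. Notation

Write $K=[0,T]\times X$. The finite nonnegative Borel measures on a set $S$ form the cone $\mathcal M_+(S)$, and $\langle g,\mu\rangle=\int g\,d\mu$. The symbol $C^1$ stands for $C^1(\mathbb R^{1+n})$ when applied to functions of $(t,x)$. The Lie derivative of $v\in C^1$ along $f$ is $\mathcal L_fv=\partial_tv+f\cdot\nabla_xv$.

### B. Zero Sets and Flows

Every closed set $S\subseteq\mathbb R^n$ is the zero set of a nonnegative $C^1$ function. If $S$ is given by finitely many polynomial inequalities $g_j\ge0$, take $\sum_j\min(g_j,0)^2$. In general, write the complement of $S$ as a countable union of open balls with centers $c_j$ and radii $r_j\le1$, and take

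$$\textstyle\sum_j2^{-j}\max(r_j^2-|x-c_j|^2,\,0)^2.$$

This series and the series of gradients converge uniformly.

We use the following standard fact [13, Chapter V]. If $\tilde f(t,x)$ is smooth and compactly supported, then exactly one solution of $\dot y=\tilde f(s,y)$ satisfies $y(t)=x$. This solution exists for all $s\in\mathbb R$, and its value $\phi_s(t,x)$ at time $s$ is smooth in $(s,t,x)$.

## III. Rational Linear Programs

This section recalls the three LPs of [1] and shows that each has value $P^*$.

### A. Assumptions

We keep the labels of [1].

- **A2:** $X_0$ and $X$ are compact, and $T$ is finite.
- **A3:** $p$ is continuous.
- **A5:** $D_\ell>0$ on $K$ for every $\ell$.

Two further assumptions are made in [1]: solutions that leave $X$ do not return (A1), and trajectories are unique (A4). We need neither. As in [1], a solution counts in Problem 1 for as long as it stays in $X$. Under A1 this is the same as asking that its endpoint lie in $X$.

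### B. Measure Programs

**Problem 2.** Find the supremum $p^*$ of $\langle p,\mu_p\rangle$ over probability measures $\mu_0$ on $X_0$ and $\mu,\mu_p\in\mathcal M_+(K)$ such that, for all $v\in C^1$,

$$\langle v,\mu_p\rangle=\langle v(0,\cdot),\mu_0\rangle+\langle\mathcal L_fv,\mu\rangle.\tag{3}$$

**Problem 3.** Find the supremum $p_r^*$ of $\langle p,\mu_p\rangle$ over probability measures $\mu_0$ on $X_0$ and $\mu,\mu_p,\nu_1,\dots,\nu_L\in\mathcal M_+(K)$ such that, for all $v\in C^1$, $\omega\in C(K)$ and $\ell$,

$$\begin{aligned}
\langle v,\mu_p\rangle&=\langle v(0,\cdot),\mu_0\rangle+\langle\mathcal L_{f_0}v,\mu\rangle+\textstyle\sum_\ell\langle N_\ell\cdot\nabla_xv,\nu_\ell\rangle,\\
\langle\omega D_\ell,\nu_\ell\rangle&=\langle\omega,\mu\rangle.
\end{aligned}\tag{4}$$

### C. Function Program

**Problem 4.** Find the infimum $d_r^*$ of $\gamma$ over $\gamma\in\mathbb R$, $v\in C^1$ and $q_1,\dots,q_L\in C(K)$ such that

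$$\begin{aligned}
\gamma-v(0,\cdot)&\ge0&&\text{on }X_0,\\
v-p&\ge0&&\text{on }K,\\
-\mathcal L_{f_0}v-\textstyle\sum_\ell q_\ell&\ge0&&\text{on }K,\\
D_\ell q_\ell-N_\ell\cdot\nabla_xv&\ge0&&\text{on }K,\quad\ell=1,\dots,L.
\end{aligned}\tag{5}$$

We call the left-hand sides of (5) the *slacks*. The following inequalities are the usual easy ones.

**Proposition 5.** Under A2, A3 and A5, $P^*\le p^*\le p_r^*\le d_r^*$.

*Proof.* Given a trajectory, let $\mu_0=\delta_{x(0)}$ and $\mu_p=\delta_{(t^*,x(t^*))}$, and define $\mu$ by $\langle\omega,\mu\rangle=\int_0^{t^*}\omega(t,x(t))\,dt$. The chain rule gives (3), so $P^*\le p^*$.

A solution of (3) yields a solution of (4) on setting $d\nu_\ell=d\mu/D_\ell$, so $p^*\le p_r^*$.

Finally, (4) and (5) imply

$$\begin{aligned}
\langle p,\mu_p\rangle\le\langle v,\mu_p\rangle&\le\gamma+\langle\mathcal L_{f_0}v,\mu\rangle+\textstyle\sum_\ell\langle D_\ell q_\ell,\nu_\ell\rangle\\
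&=\gamma+\langle\mathcal L_{f_0}v+\textstyle\sum_\ell q_\ell,\mu\rangle\le\gamma,
\end{aligned}$$

so $p_r^*\le d_r^*$. ∎

### D. A Conserved Quantity

**Lemma 6.** Under A2 and A5, there is a function $h\in C^1$ such that

1. $h\ge0$ on $K$, and $h(0,\cdot)=0$ on $X_0$;
2. $\mathcal L_fh=0$ on $K$;
3. every zero of $h$ in $K$ belongs to $\mathcal R$.

*Proof.* The compact set $K$ lies in the open set where all $D_\ell$ are positive. Multiply $f$ by a smooth cutoff that equals $1$ on $K$ and has compact support in that open set. This gives a smooth, compactly supported field $\tilde f$ that equals $f$ on $K$. Let $\phi$ be its flow. Let $a,b\ge0$ be $C^1$ functions on $\mathbb R^n$ with zero sets $X_0$ and $X$, respectively. Define

$$\boxed{\,h(t,x)=a\big(\phi_0(t,x)\big)+\int_0^tb\big(\phi_s(t,x)\big)\,ds.\,}\tag{6}$$

This function is $C^1$, it is nonnegative for $t\ge0$, and $h(0,\cdot)=a$. This proves 1.

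Along any solution $y$ of $\dot y=\tilde f(s,y)$, formula (6) reads

$$h(t,y(t))=a(y(0))+\int_0^tb(y(s))\,ds.\tag{7}$$

A solution passes through every point, so differentiating (7) gives $\mathcal L_{\tilde f}h(t,x)=b(x)$ everywhere. On $K$ we have $\tilde f=f$ and $b=0$. This proves 2.

Let $(t,x)\in K$ be a zero of $h$, and let $y$ be the solution with $y(t)=x$. Both terms on the right of (7) vanish, so $y(0)\in X_0$ and $y(s)\in X$ for all $s\in[0,t]$. Since $\tilde f=f$ on $K$, the restriction of $y$ to $[0,t]$ is a trajectory of (1). This proves 3. ∎

**Theorem 7.** Under A2, A3 and A5, $P^*=p^*=p_r^*=d_r^*$.

*Proof.* The value $P^*$ is finite because $\emptyset\ne\mathcal R\subseteq K$. Fix $\varepsilon>0$. The set $\{(t,x)\in K:p(x)\ge P^*+\varepsilon\}$ is compact and does not meet $\mathcal R$. By Lemma 6, $h$ is bounded below on this set by a positive constant. Since $p$ is bounded and $h\ge0$ on $K$, a sufficiently large $M\ge0$ gives $p\le P^*+\varepsilon+Mh$ on all of $K$. Set

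$$\gamma=P^*+\varepsilon,\qquad v=\gamma+Mh,\qquad q_\ell=\frac{N_\ell\cdot\nabla_xv}{D_\ell}.\tag{8}$$

The first slack in (5) is $-Mh(0,\cdot)=0$ on $X_0$. The second is nonnegative by the choice of $M$. The third is $-M\mathcal L_fh=0$, and the remaining ones vanish by the definition of $q_\ell$.

Hence $d_r^*\le P^*+\varepsilon$ for every $\varepsilon>0$, and Proposition 5 finishes the proof. ∎

**Remark 8.** The integral in (6) records whether a solution has ever left $X$, yet its derivative along the flow is zero inside $X$. This is why the proof needs no analysis of exit times and no condition on the boundary of $X$.

## IV. Finite-Dimensional Truncation

This section turns (8) into a polynomial certificate.

### A. Sum of Squares Background

Let $S=\{z:g_1(z)\ge0,\dots,g_m(z)\ge0\}$ for polynomials $g_j$. The cone $\Sigma[S]$ consists of the polynomials $\sigma_0+\sum_j\sigma_jg_j$ in which each $\sigma_j$ is a sum of squares. Requiring $\deg\sigma_j\le2k$ for all $j\geq 0$ defines $\Sigma[S]_{\le2k}$. The set $S$ is *ball-constrained* if $R-|z|^2\in\Sigma[S]$ for some $R\ge0$.

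We use two classical theorems.

- *Weierstrass.* On a compact subset of $\mathbb R^d$, every continuous function is a uniform limit of polynomials. For a function in $C^1(\mathbb R^d)$, the polynomials can be chosen so that the first derivatives also converge uniformly on that set.
- *Putinar* [14]. If $S$ is ball-constrained, every polynomial that is strictly positive on $S$ lies in $\Sigma[S]$.

### B. SOS Program

In this section $p$ is a polynomial, as the SOS constraint on $v-p$ in [1] presupposes. The last assumption is:

- **A6:** $X_0$ and $X$ are described by finitely many polynomial inequalities and are ball-constrained.

We describe $K$ by adding $t(T-t)\ge0$ to the inequalities for $X$. Then $K$ is ball-constrained, because $T^2-t^2=(T-t)^2+2t(T-t)$. The pair $t\ge0$, $T-t\ge0$ works equally well, because $Tt(T-t)=(T-t)^2t+t^2(T-t)$.

**Problem 9.** Find the infimum $d_{r,k}^*$ of $\gamma$ over $\gamma\in\mathbb R$ and polynomials $v,q_1,\dots,q_L$ of degree at most $2k$, such that the slacks in the four lines of (5) lie respectively in

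$$\Sigma[X_0]_{\le2k},\qquad\Sigma[K]_{\le2k},\qquad\Sigma[K]_{\le2(k+e_0)},\qquad\Sigma[K]_{\le2(k+e_\ell)}.$$

An infeasible program has value $+\infty$. The offsets in [1] are $e_0=\lfloor(\deg f_0-1)/2\rfloor$ and $e_\ell=\lfloor\max(\deg D_\ell,\deg N_\ell-1)/2\rfloor$. Their values play no role in the proof.

**Theorem 10.** Under A2, A3, A5 and A6, the sequence $d_{r,k}^*$ is nonincreasing and converges to $P^*$.

*Proof.* The feasible sets of Problem 9 grow with $k$, and their elements satisfy (5). Thus $d_{r,k}^*\ge d_{r,k+1}^*\ge d_r^*=P^*$.

Fix $\varepsilon>0$, take $(\gamma,v,q_\ell)$ from (8), and put

$$\hat\gamma=\gamma+2\varepsilon+(L+1)\varepsilon T,\qquad\hat v=v+\varepsilon+(L+1)\varepsilon(T-t),\qquad\hat q_\ell=q_\ell+\varepsilon.$$

The slacks in the four lines of (5) are now at least $\varepsilon$, $\varepsilon$, $\varepsilon$ and $\varepsilon\min_KD_\ell>0$, respectively.

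By Weierstrass, approximate $\hat v$ with its first derivatives, and each $\hat q_\ell$, by polynomials uniformly on $K$. The coefficients $f_0,N_\ell,D_\ell$ are bounded on $K$, so close enough approximations keep every slack strictly positive.

These $L+3$ slacks are polynomials. By Putinar, the first lies in $\Sigma[X_0]$ and the others lie in $\Sigma[K]$. Only finitely many polynomials occur in these representations, so all degree bounds of Problem 9 hold once $k$ is large. For such $k$,

$$d_{r,k}^*\le\hat\gamma=P^*+\big(3+(L+1)T\big)\varepsilon.$$

Since $\varepsilon$ is arbitrary, the limit is $P^*$. ∎

Theorems 7 and 10 together prove (2).

## V. Example

Take $\dot x=1/(1+x)$ with $X=[0,2]$, $X_0=\{0\}$, $T=3/2$ and $p(x)=x$. The quantity $I=x+x^2/2-t$ is conserved, and its zero set in $K$ is $\mathcal R$. Hence $P^*=1$, and $h=I^2$ has the three properties of Lemma 6.

On $K$ we have $I\ge2(x-1)+(x-1)^2/2$. Therefore

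$$x\le1+\frac I2\le1+\varepsilon+\frac{h}{16\varepsilon}.$$

The right-hand side is the auxiliary function (8) with $M=1/(16\varepsilon)$.

## VI. Conclusion

A single conserved quantity provides nearly optimal auxiliary functions for every continuous cost. Exactness of the LPs then follows from weak duality, and convergence of the SOS hierarchy follows from polynomial approximation. Like the proof in [1], the argument gives no rate of convergence. A rate would require quantitative control of $M$ as $\varepsilon\to0$.

## Appendix: Vanishing Denominators

Theorem 5 of [1] asserts $p^*=P^*$ without A5. A smooth flow is then unavailable, so we replace (6) by the least cost of a path. Testing measures against mollified value functions is an established technique; compare Bernard's treatment of superposition [15]. Here we only need to locate $\mu_p$, so no measure on paths is constructed.

Let $f$ be defined and Borel on a Borel set $U\subseteq K$. This covers both leaving (1) undefined at its poles and assigning it values there. As in the theory [2] invoked by [1], trajectories are absolutely continuous, and they satisfy $(t,x(t))\in U$ and (1) for almost every $t$. For the integrals in (3) to be defined, $\mu$ must be concentrated on $U$ and $f$ must be $\mu$-integrable (take $v=x_i$).

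**Theorem 11.** Under A2 and A3, $p^*=P^*$.

*Proof.* The proof of $P^*\le p^*$ in Proposition 5 is unchanged. For the converse, let $(\mu_0,\mu,\mu_p)$ be feasible for Problem 2. Taking $v=1$ shows that $\mu_p$ has mass one. It therefore suffices to show that $\mu_p$-almost every point lies in $\mathcal R$. Write $z=(t,x)$, $F=(1,f)$ and $Z_0=\{0\}\times X_0$.

*Step 1: Penalties.* Choose continuous, compactly supported fields $f^{(i)}$ with $\langle|f-f^{(i)}|,\mu\rangle\le2^{-i}$ for $i\ge1$, and put $F_i=(1,f^{(i)})$. Then $F_i\to F$ on a Borel set $G\subseteq U$ of full $\mu$-measure. Choose compact sets $G_i\subseteq G$ with $\mu(K\setminus G_i)\le2^{-i}$. For $z,u\in\mathbb R^{1+n}$, let

$$\Lambda_j(z,u)=\sum_{i=1}^j\Big(|u-F_i(z)|+\min\{1,\ j\operatorname{dist}(z,G_i)\}\Big).$$

These functions increase with $j$, and $\int\Lambda_j(z,F(z))\,d\mu\le2$. If they stay bounded at $(z,u)$, then $F_i(z)\to u$ and $z$ lies in some $G_i$. Thus

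$$\sup_j\Lambda_j(z,u)<\infty\quad\Longrightarrow\quad z\in U\ \text{ and }\ u=F(z).\tag{9}$$

*Step 2: Testing.* Let $w_j(z)$ be the infimum of $\int_0^S\Lambda_j(y,\dot y)\,ds$ over all $S\ge0$ and all absolutely continuous $y:[0,S]\to\mathbb R^{1+n}$ from $Z_0$ to $z$. The functions $w_j$ are nonnegative, vanish on $Z_0$, and increase with $j$. Appending a straight segment to a path gives

$$w_j(z+ru)\le w_j(z)+\int_0^r\Lambda_j(z+su,u)\,ds\qquad(r>0).\tag{10}$$

Taking $u=(z'-z)/r$ and letting $r\to0$ shows that $w_j$ is $j$-Lipschitz.

Let $w_j^\delta$ be the convolution of $w_j$ with a smooth probability density supported in the ball of radius $\delta$. Convolve (10) in $z$, divide by $r$, and let $r\to0$. Since $\Lambda_j$ has a modulus of continuity in $z$ that does not depend on $u$,

$$u\cdot\nabla w_j^\delta(z)\le\Lambda_j(z,u)+o(1)\qquad(\delta\to0),$$

uniformly in $(z,u)$. Take $u=F(z)$, use $v=w_j^\delta$ in (3), and let $\delta\to0$. This gives $\langle w_j,\mu_p\rangle\le2$. By monotone convergence, $\sup_jw_j(z)<\infty$ for $\mu_p$-almost every $z$.

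*Step 3: Extracting a trajectory.* Fix such a point $z=(t,x)\in K$. Choose paths $y_j:[0,S_j]\to\mathbb R^{1+n}$ from $Z_0$ to $z$ whose $\Lambda_j$-costs are at most a common constant $B$. Every $F_i$ has first component $1$, so $j|S_j-t|\le B$. Extend $y_j$ by the constant $z$ to $[0,t+B]$.

For $j\ge m$ and any measurable subset $E$ of this interval,

$$\int_E|\dot y_j|\,ds\le\frac Bm+|E|\max_{i\le m}\|F_i\|_\infty.$$

Hence the derivatives $\dot y_j$ are uniformly integrable. By the Arzelà–Ascoli and Dunford–Pettis theorems, a subsequence converges uniformly to an absolutely continuous curve $y$, with $\dot y_j\to\dot y$ weakly in $L^1$. We have $y(0)\in Z_0$, and $y(t)=z$ because $S_j\to t$. If $t=0$, then $z\in Z_0\subseteq\mathcal R$.

Otherwise, fix $m$ and $0<\tau<t$. The functions $F_i(y_j)$ and the distance terms converge uniformly, and the $L^1$ norm is weakly lower semicontinuous. Therefore

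$$\int_0^\tau\Lambda_m(y,\dot y)\,ds\le\liminf_j\int_0^\tau\Lambda_m(y_j,\dot y_j)\,ds\le B.$$

Let $m\to\infty$ and $\tau\to t$. By monotone convergence and (9), $y\in U$ and $\dot y=F(y)$ almost everywhere on $[0,t]$. In particular, the first component of $y(s)$ is $s$. Since $K$ is closed, $y([0,t])\subseteq K$. Thus $y|_{[0,t]}$ is the graph of a trajectory ending at $z$, and $z\in\mathcal R$. ∎

## References

[1] J. Miller and R. S. Smith, "Peak estimation of rational systems using convex optimization," *European Journal of Control*, vol. 80, 101088, 2024. Statement numbers refer to arXiv:2311.08321.

[2] L. Ambrosio and G. Crippa, "Continuity equations and ODE flows with non-smooth velocity," *Proceedings of the Royal Society of Edinburgh A*, vol. 144, 2014.

[3] R. Lewis and R. Vinter, "Relaxation of optimal control problems to equivalent convex programs," *Journal of Mathematical Analysis and Applications*, vol. 74, 1980.

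[4] F. Bugarin, D. Henrion, and J. B. Lasserre, "Minimizing the sum of many rational functions," *Mathematical Programming Computation*, vol. 8, 2016.

[5] M. Tacchi, *Moment-SOS Hierarchy for Large Scale Set Approximation. Application to Power Systems Transient Stability Analysis*, PhD thesis, INSA Toulouse, 2021.

[6] M. Tacchi, "Convergence of Lasserre's hierarchy: the general case," *Optimization Letters*, vol. 16, 2022.

[7] K. Sehnalová and M. Korda, "Bounding extreme events in dynamical systems over an infinite time horizon," arXiv:2609.30821, 2026.

[8] K. Sehnalová, "On the peak estimation of scalar polynomial systems via integrability," arXiv:2610.26132, 2026.

[9] G. Fantuzzi and D. Goluskin, "Bounding extreme events in nonlinear dynamics using convex optimization," *SIAM Journal on Applied Dynamical Systems*, vol. 19, 2020. arXiv:1907.10997.

[10] Y. Li, C. Wu, T. Wu, S. Wang, and B. Xue, "Converse barrier certificates for finite-time safety verification of continuous-time perturbed deterministic systems," arXiv:2402.17167, 2024.

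[11] A. B. Kurzhanski and P. Varaiya, "Ellipsoidal techniques for reachability under state constraints," *SIAM Journal on Control and Optimization*, vol. 45, 2006.

[12] M. Jones and M. M. Peet, "Using SOS and sublevel set volume minimization for estimation of forward reachable sets," arXiv:1901.11174, 2019.

[13] P. Hartman, *Ordinary Differential Equations*, 2nd ed. SIAM, 2002.

[14] M. Putinar, "Positive polynomials on compact semi-algebraic sets," *Indiana University Mathematics Journal*, vol. 42, 1993.

[15] P. Bernard, "Young measures, superposition and transport," *Indiana University Mathematics Journal*, vol. 57, 2008. arXiv:math/0701451.
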